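\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\lm}{\lambda}
\newcommand{\K}{\mathcal{K}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cov}{\operatorname{cov}}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\pb}{\noindent\textbf{Proof. }}
\newcommand{\pe}{\hfill\rule{4pt}{8pt}\medskip}

\begin{document}

\title{Optimal Output Consensus from One-bit Gradients and Relative Outputs: How Much Instability Can a Digraph Tolerate?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\bf Abstract}: This paper considers optimal output consensus with disturbance rejection for identical discrete-time linear agents that cannot measure their own scalar outputs. At each step, an agent learns only whether its current gradient exceeds a level of its choice. It also receives exact relative outputs and messages from its neighbors in a known, fixed, strongly connected digraph $\mathcal G$. We define a number $\lm(\mathcal G)$ by an explicit equation in the distances of $\mathcal G$. Suppose that the usual regulation assumptions hold, and that the agents either know their own costs or have relative degree one. We prove that exponential optimal output consensus is achievable whenever the Mahler measure of the agent and its exosystem is below $\lm(\mathcal G)$. The bound is sharp on every such digraph, since one real mode of modulus $\lm(\mathcal G)$ defeats every controller. The condition is necessary and sufficient if at most one mode grows exponentially or if the digraph is complete. In particular, a single plant of relative degree one can be regulated from the sign of its error exactly when this Mahler measure is below two. For relative degree one, the same number $\lm(\mathcal G)$ is critical for exact gradient readings when the curvature varies in time over an arbitrarily wide range.

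\section{Introduction}

Distributed optimization asks a network of agents to agree on a minimizer of the sum of their private costs. For single integrators, the problem is well understood in both discrete and continuous time \cite{nedic,kia}. When the decision variables are outputs of physical plants, it becomes the optimal output consensus problem. A successful approach is the embedded design \cite{tang2019}, in which a generator computes the optimal point and local controllers track it.

Tang, Zhu and Lv \cite{source} carried out this design for discrete-time linear agents with scalar outputs and modeled disturbances over weight-balanced digraphs. Their agents and exosystems may be arbitrarily unstable. This is possible because each agent feeds an exact measurement of its own output to an observer and has a formula for its own gradient. In tasks such as source seeking without a positioning system, much less is available. An agent sees where its neighbors are relative to itself, and it has a coarse indication of the slope of its cost at its present location. Only these indications tie the group to the optimum. In discrete time they arrive at a finite rate and spread by one hop per step, while the uncertainty about the common motion may grow exponentially.

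Limits of this kind are usually expressed through the Mahler measure $M$, the product of the moduli of the unstable eigenvalues. You and Xie \cite{youxie} found the largest $M$ compatible with linear consensus of single-input agents on an undirected graph, in terms of the Laplacian eigenratio. Their problem leaves the common motion free. The data-rate theorem \cite{nair,tatikonda} says that a plant can be stabilized with $m$ symbols per step if $M<m$; see \cite{kostina} for unbounded noise. Its encoder knows the state, or reconstructs it from exact outputs, which a comparator cannot do. For quantizers acting directly on the output, sufficient conditions are given in \cite{brockett,fuxie2009}. In continuous time, the sign of the output suffices for every minimal single-input single-output plant \cite{kreisselmeier}. Gradient feedback with an exosystem has recently been studied for linear algorithms \cite{vanscoy2025,vanscoy2026}. As far as we know, the exact discrete-time limit for comparators has not been found even for one high-order plant, and the effect of a digraph on it is unknown.

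Our aim is to determine this limit. Let $\tau_{ij}$ be the length of a shortest path from node $j$ to node $i$, with $\tau_{ii}=1$. The answer is the unique root $\lm(\mathcal G)>1$ of
\begin{align}\label{eq:lambda}
\lm-1=\text{spectral radius of }\big[\lm^{\,1-\tau_{ij}}\big]_{i,j=1}^N .
\end{align}

There are two contributions. First, we prove that a network of comparators can estimate the state of any observable single-output linear system with $M<\lm(\mathcal G)$ (Theorem \ref{thm:search}). On the complete digraph, this says that the data-rate bound is attained by quantizing only the current output sample. Second, we solve the optimal output consensus problem under the same inequality, provided that the costs are locally known or the relative degree is one (Theorem \ref{thm:main}). We show that the inequality cannot be weakened on any digraph (Theorem \ref{thm:converse}), and that the same number governs exact gradient readings with time-varying curvature (Theorem \ref{thm:sector}).

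Several ideas are borrowed. Ambainis, Bloch and Schweizer \cite{ambainis} solved the search for a fixed number by one player with delayed answers, and \eqref{eq:lambda} extends their equation to many players with different information. Measuring progress by the volumes of neighborhoods of a convex set comes from contextual search \cite{liu}. We also use the Markov chain of maximal entropy \cite{parry}, zooming \cite{brockett}, and switching through a list of candidates \cite{fubarmish}.

Section \ref{sec:pre} collects preliminaries and Section \ref{sec:form} states the problem. Section \ref{sec:main} contains the design and the converse results. Examples and conclusions follow in Sections \ref{sec:ex} and \ref{sec:con}.

\section{Preliminaries}\label{sec:pre}

We write $|\cdot|$ for the Euclidean norm, the induced norm, or the cardinality of a finite set. The closed unit ball is $\mathbb B$.

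\subsection{Graph theory}

Let $\mathcal G$ be a strongly connected digraph on $\{1,\dots,N\}$. The set $\mathcal N_i$ consists of the nodes with an edge to $i$. The delays $\tau_{ij}$ defined above are positive integers and satisfy $\tau_{ik}\le\tau_{ij}+\tau_{jk}$. Put $D=\max_{i,j}\tau_{ij}$. For pairs consisting of a node and a time, define
\[
(j,s)\prec(i,t)\quad\Longleftrightarrow\quad t-s\ge\tau_{ij}.
\]
This relation is transitive. For $\lm\geq1$, the right side of \eqref{eq:lambda} is positive, continuous, nonincreasing and at most $N$. Hence \eqref{eq:lambda} has a unique root $\lm(\mathcal G)\in(1,N+1]$, which we abbreviate to $\lm$. It equals $N+1$ exactly when $\mathcal G$ is complete.

\subsection{Mahler measure and convex sets}

The Mahler measure of a real square matrix $F$ is $M(F)=\prod_k\max\{1,|z_k|\}$, where the $z_k$ are its eigenvalues with multiplicity. Let $\chi_F$ be its characteristic polynomial. Szeg\H{o}'s theorem \cite[Chapter 3]{szego} for the weight $|\chi_F|^2$, together with Jensen's formula, gives
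\begin{align}\label{eq:szego}
M(F)^2=\inf\Big\{\sum_sP_s^2:\ \sum_sP_sz^s\text{ is a real monic multiple of }\chi_F\Big\}.
\end{align}

For a nonempty bounded set $\K\subset\R^n$, let $\cov(\K,r)$ be the least number of sets of diameter at most $r$ that cover it. The usual packing argument gives a constant $c_n$ such that
\begin{align}\label{eq:cov}
c_n^{-1}\cov(\K,r)\le r^{-n}\vol(\K+r\mathbb B)\le c_n\cov(\K,r).
\end{align}
We also need a density bound. If $x$ is uniform on a convex body in $\R^n$, and a linear functional $\phi$ maps the body onto an interval of length $d>0$, then $\phi(x)$ has density at most $n/d$. Indeed, the body contains the two cones that join any section $\{\phi=q\}$ to a minimizer and a maximizer of $\phi$.

\section{Problem Formulation}\label{sec:form}

As in \cite{source}, the agents and their disturbances are described by
\begin{align}\label{sys:agent}
\begin{split}
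x_i(t+1)&=Ax_i(t)+Bu_i(t)+Ew_i(t),\qquad y_i(t)=Cx_i(t)\in\R,\\
w_i(t+1)&=Sw_i(t),\qquad i=1,\dots,N,
\end{split}
\end{align}
where $x_i\in\R^{n_x}$, $w_i\in\R^{n_w}$, and $(C,A,B)$ is minimal. Put $n=n_x+n_w$ and
\[
\xi_i=\begin{bmatrix}x_i\\w_i\end{bmatrix},\qquad
F=\begin{bmatrix}A&E\\0&S\end{bmatrix},\qquad H=\begin{bmatrix}C&0\end{bmatrix}.
\]
Thus $M(F)=M(A)M(S)$. Agent $i$ has a cost $f_i\colon\R\to\R$, and $y^*$ denotes the minimizer of $\sum_if_i$. We keep the assumptions of \cite{source}, except that weight balance is not needed.

\begin{ass}\label{ass:cost}
Each $f_i$ is $\underline l$-strongly convex with an $\bar l$-Lipschitz gradient.
\end{ass}
\begin{ass}\label{ass:graph}
The digraph $\mathcal G$ is strongly connected.
\end{ass}
\begin{ass}\label{ass:re}
There exist $X_1,X_2,U_1,U_2$ with
\[
X_1=AX_1+BU_1,\quad CX_1=1,\qquad X_2S=AX_2+BU_2+E,\quad CX_2=0.
\]
\end{ass}
\begin{ass}\label{ass:obs}
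The pair $(H,F)$ is observable.
\end{ass}

The difference lies in the measurements. Agent $i$ has a controller state $\zeta_i(t)$ with a prescribed initial value. At step $t$, it chooses a level $\eta_i(t)$ as a function of $\zeta_i(t)$ and receives the bit
\begin{align}\label{eq:bit}
b_i(t)=\begin{cases}1,&\nabla f_i(y_i(t))\le\eta_i(t),\\0,&\text{otherwise.}\end{cases}
\end{align}
It then hears once from its neighbors and acts:
\begin{align}\label{eq:ctrl}
\big(u_i(t),\zeta_i(t+1)\big)=\mathcal C_i\Big(\big(\zeta_j(t),\,b_j(t),\,y_j(t)-y_i(t)\big)_{j\in\mathcal N_i\cup\{i\}}\Big).
\end{align}
The maps and the controller state spaces are arbitrary. They may depend on $\mathcal G$, on the matrices in \eqref{sys:agent}, and on $\underline l,\bar l$. We say that the costs are \emph{locally known} if the maps of agent $i$ may also depend on $f_i$. By relaying, $\zeta_i(t)$ can contain every bit $b_j(s)$ with $(j,s)\prec(i,t)$.

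{\em The problem is to find a controller \eqref{eq:bit}--\eqref{eq:ctrl} such that, for all initial states of \eqref{sys:agent} and all $i$, the output $y_i(t)$ tends to $y^*$, and $x_i-X_2w_i$ and $u_i-U_2w_i$ remain bounded.}

\begin{rem}
For bounded disturbances, the last requirement means that the states and inputs of the agents are bounded. The form above also covers growing disturbances.
\end{rem}

\section{Main Results}\label{sec:main}

Relative outputs reveal the differences $\xi_i-\xi_j$, so one common free motion remains to be estimated. We first solve this estimation problem, then embed the solution in a controller, and finally prove that the resulting condition is sharp.

\subsection{Distributed threshold search}\label{sec:search}

In this subsection, $(H,F)$ is any observable pair of order $n$ with one output, and $\theta(t+1)=F\theta(t)$ is an unknown motion. At each time $t$, agent $i$ \emph{tests} $H\theta(t)$ against a threshold $q$, which may depend on the results of the tests $(j,s)\prec(i,t)$. A test either fires or does not. It has \emph{tolerance} $\beta\ge0$ if firing implies $H\theta(t)\le q+\beta$, and not firing implies $H\theta(t)\ge q-\beta$.

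A \emph{halving protocol} consists of a duration $T_1$, a tolerance $\beta>0$, rules for the thresholds, and an estimate $\hat\theta$. The estimate depends only on results that all agents know at time $T_1$. For tests of tolerance $\beta$, it must satisfy
\[
|\theta(0)|\le1\quad\Longrightarrow\quad|\theta(T_1)-\hat\theta|\le1/2 .
\]

The first difficulty is that different agents know different results. We handle it with the following words. A word $\alpha=\alpha_0\cdots\alpha_{t-1}$ over $\{0,1,\dots,N\}$ is \emph{admissible} if the pairs $(\alpha_s,s)$ with $\alpha_s\ne0$ form a chain under $\prec$.

By transitivity, the letters that may follow $\alpha$ depend only on its \emph{state} $\omega=(j,k)$. Here $j=\alpha_s$ is the last nonzero letter and $k=\min\{t-s,D\}$. All states with $k=D$ are identified with one state $*$, which is also the state of a word without nonzero letters. At $(j,k)$, a letter $i\ne0$ is allowed if $\tau_{ij}\le k$, and it leads to $(i,1)$. The letter $0$ is always allowed and leads to $(j,\min\{k+1,D\})$. We write $\omega i$ for the next state, and $\sum_{i|\omega}$ for a sum over the allowed letters, including $0$.

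\begin{lem}\label{lem:count}
There is a positive function $\gamma$ on the states such that $\sum_{i|\omega}\gamma(\omega i)=\lm\gamma(\omega)$. There are at most $\lm^{T+D}$ admissible words of length $T$.
\end{lem}
\pb By \eqref{eq:lambda} and the Perron theorem, there is a positive vector $v$ with $\sum_iv_i\lm^{1-\tau_{ij}}=(\lm-1)v_j$. Define
\[
\gamma(j,k)=\frac1{\lm-1}\sum_{i=1}^Nv_i\,\lm^{-\max\{\tau_{ij}-k,\,0\}} .
\]
For $k\ge D$, this does not depend on $j$ or $k$. Moreover, $\gamma(j,1)=v_j$ and
\[
\lm\gamma(j,k)-\gamma(j,k+1)=\sum_{i:\,\tau_{ij}\le k}v_i .
\]
This proves the first claim. Consequently, the values of $\gamma$ at the admissible words of length $T$ sum to $\lm^T\gamma(*)$. Each value is at least $\lm^{-D}\gamma(*)$, which proves the second claim. \pe

A \emph{plan} of length $T$ is a decision tree whose nodes are admissible words and whose root is the empty word. To each node $\alpha$ of length less than $T$, it attaches a division of $\R$ into consecutive closed intervals. These intervals are labeled by distinct letters allowed after $\alpha$, and $\alpha i$ is a child of $\alpha$ for each label $i$. A leaf $\alpha$ therefore determines intervals $I_0,\dots,I_{T-1}$, where $I_t$ has the label $\alpha_t$ in the division attached to $\alpha_0\cdots\alpha_{t-1}$.

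The next lemma shows that the network can follow such a tree without waiting for delayed results.

\begin{lem}\label{lem:plan}
Every plan can be executed so that the test results determine a leaf with $H\theta(t)\in I_t+[-\beta,\beta]$ for all $t<T$, where $\beta$ is the tolerance. All agents know this leaf at time $T+D$.
\end{lem}
\pb At a node, call the labels of all intervals except the rightmost one its \emph{testers}. We require from now on that the label $0$, if used, belongs to the rightmost interval, and we include this in the definition of a plan. Thus all testers are agents.

Any array of test results defines a path from the root. At depth $t$, take the leftmost tester whose test at time $t$ fired. If there is none, take the rightmost label. The \emph{true path} is the one defined by the actual results.

At time $t$, agent $i$ replaces every result that it has not yet received by ``did not fire'' and computes the resulting node of depth $t$. If it is a tester there, it uses the right endpoint of its interval as its threshold. Otherwise it uses the threshold $0$.

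Let $\alpha$ be the true node of depth $t$, and let $i$ be one of its testers. Since $\alpha i$ is admissible, $(\alpha_s,s)\prec(i,t)$ whenever $\alpha_s\ne0$. Hence every fired test that selected a letter of $\alpha$ is known to agent $i$. Changing other results to ``did not fire'' does not change any of these selections. By induction on the depth, agent $i$ computes exactly $\alpha$.

All testers of the true node therefore use the correct endpoints, which gives the asserted inclusion. Every result reaches every agent within $D$ steps. \pe

We now choose a plan that splits several measures at once, each on its own set of times. Write $\phi_t(x)=HF^tx$.

\begin{lem}\label{lem:split}
Let $\mu_1,\dots,\mu_m$ be probability measures with densities on $\R^n$. Let $J_1,\dots,J_m$ be subsets of $\{t:0\le t<T,\ \phi_t\ne0\}$. There is a plan of length $T$ all of whose leaves satisfy
\begin{align}\label{eq:split}
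\prod_{k=1}^m\Big(\mu_k\{\phi_t\in I_t\text{ for all }t\in J_k\}+(N+1)^{-|J_k|}\Big)\le\prod_{k=1}^m2\lm^{-|J_k|}.
\end{align}
\end{lem}
\pb Let $m_t$ be the number of indices $k$ with $t\in J_k$. Put $V_T=0$ and define
\[
V_t(\omega)=m_t\ln\sum_{i|\omega}\exp\big(V_{t+1}(\omega i)/m_t\big).
\]
For $m_t=0$, this is read as $\max_{i|\omega}V_{t+1}(\omega i)$. We claim that
\begin{align}\label{eq:value}
V_0(*)\ge\sum_{t<T}m_t\ln\lm=\sum_k|J_k|\ln\lm .
\end{align}

By Lemma \ref{lem:count}, $\Pr(i|\omega)=\gamma(\omega i)/(\lm\gamma(\omega))$ defines a finite Markov chain. Jensen's inequality gives
\[
V_t(\omega)\ge\sum_{i|\omega}\Pr(i|\omega)\Big[V_{t+1}(\omega i)+m_t\big(\ln\lm+\ln\gamma(\omega)-\ln\gamma(\omega i)\big)\Big].
\]
Average over a stationary distribution. The terms containing $\gamma$ cancel, so the average of $V_0$ is at least $\sum_tm_t\ln\lm$. Next, all letters are allowed at $*$, the letter $0$ leads back to $*$, and the state reached by a nonzero letter does not depend on the previous state. Backward induction thus gives $V_t(\omega)\le V_t(*)$ for all $\omega$, and \eqref{eq:value} follows.

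We construct the plan from the root. At a node of depth $t$ and state $\omega$, set
\[
\psi_k(t)=\mu_k\{\phi_s\in I_s\text{ for all }s\in J_k,\ s<t\}+(N+1)^{-|J_k\cap[0,t)|}.
\]
It suffices to find a division such that every label $i$ satisfies
\begin{align}\label{eq:step}
\sum_k\ln\frac{\psi_k(t+1)}{\psi_k(t)}\le V_{t+1}(\omega i)-V_t(\omega).
\end{align}
Indeed, $\psi_k(0)=2$, so summing \eqref{eq:step} along a path and using \eqref{eq:value} gives \eqref{eq:split}.

If $m_t=0$, give the whole line to a maximizing letter. Suppose $m_t>0$. Only the indices with $t\in J_k$ contribute to \eqref{eq:step}. For these indices,
\[
\psi_k(t+1)/\psi_k(t)=\nu_k(I_t)+\e_k,
\]
where $\nu_k$ is a measure on $\R$ without atoms, $\e_k>0$, and $\nu_k(\R)+(N+1)\e_k=1$. Let $\nu$ and $\e$ be the averages of these $m_t$ measures and numbers. For the allowed letters, put
\[
\pi_i=\exp\big((V_{t+1}(\omega i)-V_t(\omega))/m_t\big).
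\]
There are at most $N+1$ such numbers and they sum to one. Hence $\sum_i\max\{\pi_i-\e,0\}\ge\nu(\R)$.

If $\nu(\R)>0$, give the letters with $\pi_i>\e$ consecutive intervals of $\nu$-measure proportional to $\pi_i-\e$, placing the letter $0$ last. If $\nu(\R)=0$, give the whole line to a letter with $\pi_i\ge1/(N+1)=\e$. In both cases, the interval $I$ with label $i$ satisfies $\nu(I)+\e\le\pi_i$. By the inequality of arithmetic and geometric means, the left side of \eqref{eq:step} is at most $m_t\ln\pi_i$, as required. \pe

The second difficulty is that a set of small volume can be long and thin, and the agents cannot choose the directions $\phi_t$ of their cuts. We overcome this by applying Lemma \ref{lem:split} to neighborhoods of the uncertainty set at many scales. The proof is in the \textbf{Appendix}.

\begin{thm}\label{thm:search}
Let $\mathcal G$ be strongly connected, and let $(H,F)$ be an observable pair with one output. If $M(F)<\lm(\mathcal G)$, then a halving protocol exists.
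\end{thm}

\begin{rem}
On the complete digraph, the $N$ tests form one quantizer of the current output with $N+1$ adjustable cells. The condition $M(F)<N+1$ is then the data-rate bound of \cite{nair,tatikonda}, although no exact output value is ever stored. Also, the proof uses only the triangle inequality for the positive integers $\tau_{ij}$. For one agent with $\tau_{11}=d+1$, equation \eqref{eq:lambda} becomes $\lm^{d+1}=\lm^d+1$, the equation of \cite{ambainis}.
\end{rem}

\subsection{Solvability of optimal consensus problem}

In the control problem, no bound on the initial state is given, and each comparator may switch at an unknown location. We therefore consider \emph{profiles}, that is, families of signals
\[
\sigma_i(t)=H\theta(t)-d_i,\qquad\theta(t+1)=F\theta(t),\qquad d\in\R^N .
\]
Their size at time $t$ is $\|\sigma\|_t=\max_i\max_{0\le s\le n}|\sigma_i(t+s)|$. Each $\sigma_i$ obeys the recurrence of order $n+1$ with polynomial $(z-1)\chi_F(z)$. Hence there is a constant $\Gamma\ge1$ with two properties. First, $\|\sigma\|_{t+1}\le\Gamma\|\sigma\|_t$. Second, the pair $(\theta(t),d)$ of least norm that represents $\sigma$ from time $t$ on has norm at most $\Gamma\|\sigma\|_t$.

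\begin{lem}\label{lem:loc}
Suppose that a halving protocol exists and that agent $i$ can test $\sigma_i(t)$ with tolerance zero. Then there is a routine with the following properties. For every profile $\sigma$, all agents stop at the same finite time $t_1$ and obtain the same profile $\hat\sigma$, with $\|\sigma-\hat\sigma\|_{t_1}\le1$. Moreover, $t_1$, all thresholds and $\|\hat\sigma\|_{t_1}$ are bounded when $\|\sigma\|_0$ is bounded.
\end{lem}
\pb We first show how to check a candidate $\hat\sigma$. Polynomial division gives a multiple $\sum_{s=0}^{2n+1}P_sz^s$ of $(z-1)\chi_F(z)$ with $P_{n+1}=\dots=P_{2n+1}=1$. Write $P_s=\varsigma_s|P_s|$ with $\varsigma_s=\pm1$, and put
\[
\bar P=\sum_s|P_s|,\qquad\delta=1/(\bar P\,\Gamma^{n+D}),\qquad e=\sigma-\hat\sigma .
\]
In a check starting at time $t$, agent $i$ tests $e_i(t+s)$ against $\varsigma_s\delta$ for $0\le s\le2n+1$. The candidate is accepted if, for every agent, exactly the tests with $\varsigma_s=1$ fire.

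Acceptance implies $\varsigma_se_i(t+s)\le\delta$ for all $s$. Since $\sum_sP_se_i(t+s)=0$, it follows that $|e_i(t+s)|\le\bar P\delta$ for $n+1\le s\le2n+1$. All agents know the verdict at time $t_1=t+2n+1+D$, and then $\|e\|_{t_1}\le1$. Conversely, the candidate is accepted if $\|e\|_t<\delta\Gamma^{-n-1}$.

Fix a small $\e>0$, and list all pairs $(R,\hat d)\in\mathbb N\times(\beta\e\mathbb Z)^N$. The agents try them in turn. In a trial starting at time $t$, let $k\ge1$ be the least integer with $2^k\e\ge R|F^t|$. The agents run the halving protocol $k$ times, scaled to the radii $2^k\e,\dots,2\e$. The first run is centered at zero, and each later run is centered at the previous estimate propagated by $F$. A test of $H\theta$ against $q$ is replaced by a test of $\sigma_i$ against $q-\hat d_i$. The final estimate and $\hat d$ define a candidate, which is then checked. The routine stops at the first acceptance.

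Represent $\sigma$ by the pair $(\theta(0),d)$ of least norm. Suppose that $|\theta(0)|\le R$ and $\max_i|d_i-\hat d_i|\le\beta\e$. Then all tests in the trial have the required tolerance, and the final estimate has error at most $\e$. The candidate is therefore accepted, provided that $\e$ was chosen small enough in terms of $H,F,\beta$ and $\delta$.

On a bounded set of profiles, a fixed finite part of the list always contains such a pair. So the duration is bounded, and only finitely many arrays of results, thresholds and outputs can occur. \pe

We can now state the main theorem.

\begin{thm}\label{thm:main}
Let Assumptions \ref{ass:cost}--\ref{ass:obs} hold. Suppose that the costs are locally known or that $CB\ne0$. If
\begin{align}\label{eq:main}
M(A)\,M(S)<\lm(\mathcal G),
\end{align}
then a controller \eqref{eq:bit}--\eqref{eq:ctrl} solves the optimal output consensus problem. Moreover, $y_i(t)-y^*=O(\rho^t)$ for some $\rho<1$ that does not depend on the initial states or on the costs satisfying Assumption \ref{ass:cost}.
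\end{thm}
\pb We use \eqref{eq:main} only to obtain a halving protocol from Theorem \ref{thm:search}.

\emph{Alignment.} Initially, all inputs are zero. By Assumption \ref{ass:obs}, $n$ relative outputs determine $\xi_j-\xi_i$ on each edge. After these differences have been relayed, agent $i$ sets $\hat\xi_i=\xi_i-\xi_1$. From then on, it propagates $\hat\xi_i=\operatorname{col}(\hat x_i,\hat w_i)$ by the model \eqref{sys:agent} with its own input. The error $\theta=\xi_i-\hat\xi_i$ is the same for all agents and obeys $\theta(t+1)=F\theta(t)$.

All agents also keep copies of two vectors $p,\hat c\in\R^N$, initially zero. Define $c_i$ by $\nabla f_i(c_i)=p_i$, and put
\[
u_i=U_1\hat c_i+U_2\hat w_i+\bar u_i,\qquad\bar x_i=\hat x_i-X_1\hat c_i-X_2\hat w_i .
\]
Agent $i$ knows $\bar x_i$. Between the updates described below, Assumption \ref{ass:re} gives
\begin{align}\label{eq:error}
\begin{split}
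\bar x_i(t+1)&=A\bar x_i(t)+B\bar u_i(t),\\
y_i-c_i&=C\bar x_i+\sigma_i,\qquad\sigma_i=H\theta-(c_i-\hat c_i).
\end{split}
\end{align}
In particular, $\sigma$ is a profile.

\emph{Tests.} Suppose that agent $i$ is to test $\sigma_i(t)$ against $q$. If it knows $f_i$, it takes $\bar u_i=0$ and $\eta_i(t)=\nabla f_i(c_i+C\bar x_i(t)+q)$. If instead $CB\ne0$, it takes $\eta_i(t)=p_i$ and applies the input $\bar u_i(t-1)$ of least norm that gives $C\bar x_i(t)=-q$. This is possible because $u_i(t-1)$ and $\zeta_i(t)$ are computed from the same data. In both cases, $b_i(t)=1$ exactly when $\sigma_i(t)\le q$.

\emph{Rounds.} Choose $K$ with $A+BK$ nilpotent. Let $\varrho=1-\underline l/(2\bar l)$ and $\Pi=I-\bm1\bm1^{\mathrm T}/N$. Round $k=0,1,\dots$ consists of four operations.
\begin{enumerate}
\item Apply $\bar u_i=K\bar x_i$ for $n_x$ steps, so that $\bar x_i=0$.
\item After one step to prepare the first test, run the routine of Lemma \ref{lem:loc} scaled by $\varrho^k$. Represent its output by the pair $(\hat\theta,\hat d)$ of least norm.
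\item Add $\hat\theta$ to every $\hat\xi_i$, and add $\hat d$ to $\hat c$.
\item Replace $p$ by $p-\underline l\,\Pi\hat c$.
\end{enumerate}

\emph{Convergence.} After operation 3, the error $\theta$ is still common to all agents, and the profile in \eqref{eq:error} has size at most $\varrho^k$. Hence
\[
|\Pi(c-\hat c)|=|\Pi\sigma(t)|\le\sqrt N\varrho^k .
\]
Let $p^k$ be the value of $p$ used in round $k$, and let $p_i^*=\nabla f_i(y^*)$. Both vectors have zero sum. Assumption \ref{ass:cost} gives $c-y^*\bm1=\Delta_k(p^k-p^*)$, where $\Delta_k$ is diagonal with entries in $[1/\bar l,1/\underline l]$. Therefore
\[
p^{k+1}-p^*=\Pi(I-\underline l\Delta_k)(p^k-p^*)+\underline l\,\Pi(c-\hat c),
\]
and so
\[
|p^k-p^*|\le(1-\underline l/\bar l)^k|p^*|+2\bar l\sqrt N\varrho^k .
\]
For all large $k$, the right side is at most $3\bar l\sqrt N\varrho^k$. We now consider only such rounds. The constants in the estimates for these rounds depend neither on the costs nor on the initial states.

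We have $c_i-y^*=O(\varrho^k)$, so operation 4 changes $\sigma$ by $O(\varrho^k)$. The next routine thus starts from a profile of size $O(\varrho^{k+1})$. By Lemma \ref{lem:loc}, all later rounds last at most a fixed number $T_*$ of steps, and the thresholds and corrections in round $k$ are $O(\varrho^k)$. Since $\bar x_i$ is reset to zero in each round, $\bar x_i$, $\bar u_i$ and $\|\sigma\|_t$ are $O(\varrho^k)$ throughout round $k$. By \eqref{eq:error}, so is $y_i-y^*$. This proves the convergence claim with $\rho=\varrho^{1/T_*}$.

Finally, the successive differences of the profile generated by $\theta(t)$ are $HF^s(F-I)\theta(t)$. Assumption \ref{ass:obs} therefore gives $(F-I)\theta=O(\varrho^k)$. The increments of $\theta$ and $\hat c$, including the corrections, are thus summable. Hence
\begin{align*}
x_i-X_2w_i&=\bar x_i+X_1\hat c_i+\begin{bmatrix}I&-X_2\end{bmatrix}\theta,\\
u_i-U_2w_i&=\bar u_i+U_1\hat c_i-\begin{bmatrix}0&U_2\end{bmatrix}\theta
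\end{align*}
converge, and in particular they are bounded. \pe

\begin{rem}
The controller retains the three parts of the design in \cite{source}. Operation 4 is a dual gradient step and serves as the generator, operations 2 and 3 replace the observer, and the regulator equations provide tracking. No minimum-phase assumption is needed. Unlike the controller in \cite{source}, this one uses the digraph, a common clock and a prescribed initial state. Its plans and transients may be very large. The theorem concerns solvability, and we make no claim of efficiency.
\end{rem}

\subsection{Sharpness of the condition}

\begin{thm}\label{thm:converse}
Let Assumptions \ref{ass:cost}--\ref{ass:obs} hold, and fix the costs. Suppose that
\begin{enumerate}
\item[(a)] $F$ has a real eigenvalue $a$ with $|a|\ge\lm(\mathcal G)$, or
\item[(b)] $M(F)\ge N+1$.
\end{enumerate}
Then no controller \eqref{eq:bit}--\eqref{eq:ctrl}, even one designed for these costs, achieves $y_1(t)\to y^*$ from all initial states.
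\end{thm}
\pb Give all agents the same initial state $\theta$. Then $y_i(t)=HF^t\theta+y_i^0(t)$, where $y_i^0$ is the response to $u_i$ from the zero state. The term $HF^t\theta$ cancels in all relative outputs. By induction in \eqref{eq:ctrl}, both $\zeta_i(t)$ and $y_i^0(t)$ are functions of the bits $(j,s)\prec(i,t)$. Since $\nabla f_i$ is an increasing bijection, $b_i(t)$ is a test of $HF^t\theta$ against a threshold determined by those bits.

(a) By observability, there is a real eigenvector $v$ for $a$ with $Hv=1$. Take $\theta=\vartheta v$ with $\vartheta\in\R$. Each test then asks whether $\vartheta$ lies in a half-line. Let $m(i,t)$ be the number of different half-lines used by the test $(i,t)$ as $\vartheta$ varies.

Cut the line by all half-lines of all tests preceding $(i,t)$. On each resulting interval, the results of these tests are constant. This follows by induction on time, because $\prec$ is transitive. Hence the half-line used by $(i,t)$ is constant there too, and
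\[
m(i,t)\le1+\sum_{(j,s)\prec(i,t)}m(j,s).
\]
The number of chains ending at $(i,t)$ obeys this recursion with equality. Thus $1+\sum_{i}\sum_{t<T}m(i,t)$ is at most the number of admissible words of length $T$. By Lemma \ref{lem:count},
\begin{align}\label{eq:cells}
\begin{split}
&\text{the line splits into at most $\lm^{T+D}$ intervals,}\\
&\text{on each of which all bits before time $T$ are constant.}
\end{split}
\end{align}
On each interval, $y_1(T)-a^T\vartheta$ is constant. The set where $|y_1(T)-y^*|\le\e$ therefore has measure at most $2\e\lm^{T+D}/|a|^T\le2\e\lm^D$. By Fatou's lemma, the same bound holds for the set where $y_1(t)\to y^*$. Since $\e$ is arbitrary, this set has measure zero.

(b) Let $\theta$ range over the real invariant subspace of the eigenvalues of modulus greater than one, and let $n'\ge1$ be its dimension. On this subspace, $F$ multiplies volumes by $M(F)$. Given the earlier bits, the $N$ tests at one time have at most $N+1$ joint results. So at most $(N+1)^{T+n}$ arrays of bits occur before time $T+n$.

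For each array, the inequalities $|y_1(t)-y^*|\le\e$ for $T\le t<T+n$ confine $F^T\theta$ to a set of diameter $O(\e)$, by observability. The total volume of such $\theta$ is $O(\e^{n'}(N+1)^{T}/M(F)^T)=O(\e^{n'})$, uniformly in $T$. We conclude as in (a). \pe

\begin{cor}\label{cor:iff}
Let Assumptions \ref{ass:cost}--\ref{ass:obs} hold, and let the costs be locally known or $CB\ne0$. Suppose that $F$ has at most one eigenvalue of modulus greater than one, counted with multiplicity, or that $\mathcal G$ is complete. Then the problem is solvable if and only if \eqref{eq:main} holds.
\end{cor}
\pb A single such eigenvalue is real and has modulus $M(F)$. If there is none, then $M(F)=1<\lm$. For a complete digraph, $\lm=N+1$. Now apply Theorems \ref{thm:main} and \ref{thm:converse}. \pe

\begin{rem}
For $N=1$ and $CB\ne0$, we have $\Pi=0$, so the level $\eta_1$ is always zero. The controller then sees only whether $y\le y^*$. Under the standing assumptions, regulation from this sign alone is thus possible exactly when $M(A)M(S)<2$. This is a discrete-time counterpart of \cite{kreisselmeier}, where no bound on the instability is needed.
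\end{rem}

\begin{rem}\label{rem:gap}
For every value $M\in[\lm(\mathcal G),N+1)$, both outcomes occur. The plant $1/(z-M)$ is excluded by Theorem \ref{thm:converse}. The plant $z^{D-1}/(z^D-M)$ has the same Mahler measure, but its free output consists of $D$ interleaved geometric sequences with ratio $M$. Each sequence is tested once every $D$ steps, when all earlier results about it are known to everyone. Equally spaced thresholds then multiply its uncertainty by $M/(N+1)<1$ per turn. Finitely many turns and a small tolerance give a halving protocol, and the proof of Theorem \ref{thm:main} applies. Hence Theorems \ref{thm:main} and \ref{thm:converse} decide every case that the Mahler measure alone can decide.
\end{rem}

\subsection{Exact gradients with varying curvature}

The number $\lm(\mathcal G)$ is not peculiar to one-bit sensors. Suppose that the bits in \eqref{eq:ctrl} are replaced by the real readings
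\begin{align}\label{eq:sector}
g_i(t)=p_i^*+h_i(t)\big(y_i(t)-y^*\big),\qquad h_i(t)\in[\underline l,\bar l],\qquad\sum_ip_i^*=0,
\end{align}
where $y^*$, $p_i^*$ and the sequences $h_i$ are unknown. This covers the gradients of costs that satisfy Assumption \ref{ass:cost} at each time and have constant slopes at the fixed optimum $y^*$.

\begin{thm}\label{thm:sector}
Let Assumptions \ref{ass:graph}--\ref{ass:obs} hold, let $CB\ne0$, and let the agents read \eqref{eq:sector}.
\begin{enumerate}
\item[(a)] If $M(F)<\lm(\mathcal G)$, then for all $0<\underline l\le\bar l$, the problem is solvable with exponential convergence.
\item[(b)] If $F$ has a real eigenvalue $a$ with $|a|>\lm(\mathcal G)$ and $\bar l/\underline l$ is large enough, then every controller admits a trajectory with an unbounded output.
\end{enumerate}
\end{thm}
\pb (a) Align the agents as in Theorem \ref{thm:main}, and use \eqref{eq:error} with $c_i=y^*$ and equal estimates $\hat c_i$. All $\sigma_i$ now equal one signal $\sigma$. It is the output of the observable part of $([H\ \ {-1}],\operatorname{diag}(F,1))$, which has a halving protocol by Theorem \ref{thm:search}. Steering $C\bar x_i$ to $-q$ and comparing $g_i$ with a guess $\hat p_i$ tests $\sigma$ against $q$, with tolerance $|\hat p_i-p_i^*|/\underline l$.

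We make two changes to the routine of Lemma \ref{lem:loc}. First, the trials run through the pairs $(R,\hat p)$ with $\hat p\in p+(\underline l\beta\e\mathbb Z)^N$, where $p$ is the current estimate of $p^*$. Second, a candidate $\hat\sigma$ is checked by steering every $C\bar x_i$ to $-\hat\sigma$ for $n+1$ steps. During these steps, $y_i-y^*=\sigma-\hat\sigma=e$ for all $i$, and so
\[
N\underline l\,|e|\le\Big|\sum_ig_i\Big|\le N\bar l\,|e| .
\]
The candidate is accepted if $|\sum_ig_i|\le N\underline l\delta$ at each of these steps.

For small $\e$, a trial with a valid radius $R$ and the grid point nearest to $p^*$ is accepted. Any acceptance gives $|e|\le\delta$ at $n+1$ consecutive times, and the last readings then satisfy $|g_i-p_i^*|\le\bar l\delta$. So the conclusions of Lemma \ref{lem:loc} hold, with bounds depending on $\|\sigma\|_0$ and $|p-p^*|$.

Run the rounds as before, but in operation 4 replace $p$ by these last readings. Then $\|\sigma\|_t$ and $|p-p^*|$ are $O(\varrho^k)$ after round $k$. The last two paragraphs of the proof of Theorem \ref{thm:main} now apply.

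(b) Choose $T$ with $|a|^T>3L$, where $L=\lm^{T+D}$, and let $\bar l/\underline l\ge1+3L$. Take $y^*=0$ and $p^*=0$. Use the initial states from the proof of Theorem \ref{thm:converse}(a), so that $y_i(t)=a^t\vartheta+y_i^0(t)$.

We construct nested compact intervals $\Theta_k$ of lengths $\ell_k$, starting with $\Theta_0=[0,1]$, such that all $\vartheta\in\Theta_k$ give the same readings before time $kT$. For $kT\le t<(k+1)T$, define
\[
g_i(t)=\pm\,\underline l\max_{\vartheta'\in\Theta_k}|a^t\vartheta'+y_i^0(t)|,
\]
with the minus sign exactly when $y_i(t)\le0$. This reading is determined by $y_i^0(t)$ and one bit, so the argument for \eqref{eq:cells} applies to this block. Thus $\Theta_k$ has a subinterval of length at least $\ell_k/L$ on which all readings in the block are constant. Let $\Theta_{k+1}$ be its closed middle third.

For $\vartheta\in\Theta_{k+1}$ and $t$ in the block, we have $|y_i(t)|\ge|a|^t\ell_k/(3L)$. Consequently
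\[
\underline l\,|y_i(t)|\le|g_i(t)|\le\underline l\,\big(|y_i(t)|+|a|^t\ell_k\big)\le\bar l\,|y_i(t)|,
\]
and the readings satisfy \eqref{eq:sector}. A point common to all $\Theta_k$ gives a valid trajectory with $|y_i(kT)|\ge|a|^{kT}(3L)^{-k-1}\to\infty$. \pe

\begin{rem}
For one plant, quadratic stabilization by a linear controller against such a gain requires $M(A)<(\bar l+\underline l)/(\bar l-\underline l)$ \cite{fuxie2005}. This bound tends to one as $\bar l/\underline l$ grows, whereas Theorem \ref{thm:sector} allows every value below two. Part (b) relies on the variation of $h_i(t)$. It makes no claim about exact gradients of fixed costs.
\end{rem}

\section{Examples}\label{sec:ex}

For a directed ring with $N\ge3$ nodes, the matrix in \eqref{eq:lambda} is circulant, and the equation becomes
\[
\lm-1=2+\lm^{-1}+\dots+\lm^{2-N}.
\]
The four-node ring used in \cite{source} gives $\lm^3=3\lm^2+\lm+1$, so $\lm\approx3.383$. In one, two and three steps, this ring has $5$, $17$ and $57$ admissible words, against $5$, $25$ and $125$ for the complete digraph.

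As $N$ grows, the value for the ring increases only to $2+\sqrt2$. More generally, if all in-degrees are at most $\bar d\ge1$, then $\lm(\mathcal G)<2\bar d+2$. Indeed, at $\lm=2\bar d+2$, every row sum in \eqref{eq:lambda} is at most $1+\sum_{k\ge1}\bar d^{\,k}\lm^{1-k}<\lm-1$. Thus the instability that a network can always tolerate is limited by its degrees, however many agents it has.

Now consider an unstable variant of the agents in \cite{source}, with $a\ge1$:
\begin{gather*}
A=\begin{bmatrix}a&1\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}0.5\\1\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix},\\
E=\begin{bmatrix}0.5&0\\1&0\end{bmatrix},\qquad S=\begin{bmatrix}\cos1&\sin1\\-\sin1&\cos1\end{bmatrix}.
\end{gather*}
The transfer function is $0.5(z+1)/((z-a)(z-1))$, so the plant is minimal and $CB\ne0$. Assumption \ref{ass:re} holds with $X_1=\operatorname{col}(1,1-a)$, $U_1=0$, $X_2=0$ and $U_2=[-1\ \ 0]$. Assumption \ref{ass:obs} holds because the sinusoid enters through the input and the transfer function does not vanish at the eigenvalues of $S$.

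Here $M(F)=a$. By Corollary \ref{cor:iff}, the problem with unknown costs is solvable exactly when $a<2$ for a single agent, exactly when $a<\lm\approx3.383$ on the four-node ring, and exactly when $a<5$ on the complete digraph with four nodes.

\section{Conclusions}\label{sec:con}

We have found the critical Mahler measure for optimal output consensus of identical scalar-output agents that use one-bit gradients and exact relative outputs, when the costs are locally known or the relative degree is one. It is the growth rate of the chains of tests that can inform one another, and \eqref{eq:lambda} computes it from the distances in the digraph. Two questions remain open. One is the classification of individual plants with several unstable modes in the range of Remark \ref{rem:gap}. The other is the extension to vector outputs.

\section{Appendix: Proof of Theorem \ref{thm:search}}

Fix $\bar M$ with $M(F)<\bar M<\lm$. We first show that the uncertainty grows appreciably only at those times when it is visible in the output.

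\begin{lem}\label{lem:growth}
There is a constant $\Gamma_0\ge1$ such that, for all $T\ge n$ and $J\subset\{0,\dots,T-1\}$, the set
\[
Z=\{x\in\mathbb B:\ |\phi_t(x)|\le1\text{ for all }t<T\text{ with }t\notin J\}
\]
satisfies $\cov(F^{T+D}Z,1)\le\Gamma_0T^{n/2}\bar M^{|J|}$.
\end{lem}
\pb By \eqref{eq:szego}, $\chi_F$ has a monic multiple of some degree $t_0$ whose squared coefficients sum to at most $\bar M^2$. The Cayley--Hamilton theorem and the Cauchy--Schwarz inequality give
\begin{align}\label{eq:predict}
\phi_t(x)^2\le(\bar M^2-1)\sum_{s<t}\phi_s(x)^2,\qquad t\ge t_0 .
\end{align}
Let $Q(x)$ be the sum of $|x|^2$ and all $\phi_t(x)^2$ with $t<T$ such that $t\notin J$ or $t<t_0$. Add the missing squares in increasing order of $t$, to obtain $Q'(x)=|x|^2+\sum_{t<T}\phi_t(x)^2$.

Adding a square $\phi^2$ to a positive definite form $\tilde Q$ multiplies its determinant by $1+\max_{x\ne0}\phi(x)^2/\tilde Q(x)$. When $\phi_t^2$ is added, all earlier squares are present, so this factor is at most $\bar M^2$ by \eqref{eq:predict}. Hence $\det Q'\le\bar M^{2|J|}\det Q$.

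On $Z$, we have $Q\le\Gamma_1T$. Observability, applied to the times $T-n,\dots,T-1$, gives $|F^{T+D}x|\le\Gamma_2Q'(x)^{1/2}$. The positive constants $\Gamma_1,\Gamma_2$ do not depend on $T$ or $J$.

Take a maximal subset of $Z$ whose points have mutual $Q'$-distances greater than $\delta_0=1/(2\Gamma_2)$. The $Q'$-balls of radius $\delta_0/2$ about these points are disjoint. Since $Q\le Q'$, they lie in the $Q$-ball of radius $\sqrt{\Gamma_1T}+\delta_0/2$. Comparing volumes shows that there are at most $(1+2\sqrt{\Gamma_1T}/\delta_0)^n\bar M^{|J|}$ points. The $Q'$-balls of radius $\delta_0$ about them cover $Z$, and their images under $F^{T+D}$ have diameter at most one. \pe

\emph{Constants.} Fix $T\ge n$ so large that
\begin{align}\label{eq:T}
2c_n^2\,\Gamma_0\,T^{n/2}(\bar M/\lm)^{\lfloor T/n\rfloor}\le1/2,
\end{align}
and put $\Phi=F^{T+D}$. By observability, we can choose $W\ge2$ such that
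\begin{align}
W&\ge2nT(N+1)^T\max_{t<T}|\phi_t|,\label{eq:W1}\\
|\Phi x|&\le W\max_{s\le t<s+n}|\phi_t(x)|\qquad\text{for all $x$ and }0\le s\le T-n.\label{eq:W2}
\end{align}
For a nonempty compact convex set $\K$, define the potential
\[
\Psi(\K)=\sum_{r\in\{1,2,4,\dots\}}\log_2\cov(\K,r).
\]
Only finitely many terms are nonzero. Since $\K$ contains a segment of length $\diam\K$, we have $\diam\K\le\cov(\K,1)\le2^{\Psi(\K)}$.

\emph{The plan for one block.} Suppose that all agents know that $\theta(0)\in\K$. For $t<T$, let $d_t$ be the length of $\phi_t(\K)$. Consider the scales $r\in\{1,2,4,\dots\}$ with $r<\diam\Phi\K$. Call such a scale \emph{regular} if $Wr<\diam\Phi\K$ and no $d_t$ lies in $(r,Wr)$. At most $(T+1)(1+\log_2W)$ of these scales are irregular.

For a regular scale $r$, put $J_r=\{t<T:d_t\ge Wr\}$. Then $d_t\le r$ for $t\notin J_r$. By \eqref{eq:W2}, any $n$ consecutive times before $T$ include one with $d_t>r$. Hence $|J_r|\ge\lfloor T/n\rfloor$.

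Let $\mu_r$ be the uniform distribution on $\K+r\mathbb B$. Apply Lemma \ref{lem:split} to the pairs $(\mu_r,J_r)$ for all regular $r$, and execute the plan by Lemma \ref{lem:plan}. Fix a leaf for which
\[
\K'=\{x\in\K:\phi_t(x)\in I_t\text{ for all }t<T\}
\]
is nonempty. Let $\psi_r$ be the factor on the left side of \eqref{eq:split} that belongs to $r$.

\emph{Regular scales.} A point of $\K'+r\mathbb B$ lies in $\K+r\mathbb B$, and its image under $\phi_t$ is within $r|\phi_t|$ of $I_t$. For $t\in J_r$, the density of $\phi_t$ under $\mu_r$ is at most $n/(Wr)$. By \eqref{eq:W1},
\[
\mu_r(\K'+r\mathbb B)\le\mu_r\{\phi_t\in I_t\text{ for all }t\in J_r\}+\sum_{t\in J_r}\frac{2n|\phi_t|}{W}\le\psi_r .
\]
Thus \eqref{eq:cov} gives $\cov(\K',r)\le c_n^2\psi_r\cov(\K,r)$.

Now take any nonempty subset of $\K'$ of diameter at most $r$. Translate it so that it contains the origin, and divide by $r$. The result lies in the set $Z$ of Lemma \ref{lem:growth} with $J=J_r$. Therefore
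\[
\frac{\cov(\Phi\K',r)}{\cov(\K,r)}\le c_n^2\,\Gamma_0\,T^{n/2}\bar M^{|J_r|}\psi_r .
\]
By \eqref{eq:split} and \eqref{eq:T}, the product of these ratios over the regular scales is at most $2^{-m}$, where $m$ is the number of regular scales.

\emph{Other scales.} At an irregular scale, Lemma \ref{lem:growth} with $J=\{0,\dots,T-1\}$ bounds the ratio by $\Gamma_0T^{n/2}\bar M^T$. At a scale $r\ge\diam\Phi\K$, the ratio is at most one. There are at least $\log_2\diam\Phi\K$ scales below $\diam\Phi\K$. Hence, whenever $\diam\Phi\K\ge1$,
\[
\Psi(\Phi\K')\le\Psi(\K)-\log_2\diam\Phi\K+\Gamma_3,
\]
where $\Gamma_3\ge0$ does not depend on $\K$ or on the leaf. Let $\Psi_*$ be the potential of a ball of radius $2^{\Gamma_3+1}$. Distinguishing whether or not $\diam\Phi\K$ exceeds this radius, we obtain
\begin{align}\label{eq:drift}
\Psi(\Phi\K')\le\max\{\Psi(\K)-1,\ \Psi_*\}.
\end{align}

\emph{Iteration.} At time $T+D$, all agents know the leaf, so they can start a new block with the set $\Phi\K'$. If $\K'$ is empty, they continue with the set $\{0\}$. Start from the ball $\K_0$ of radius $R_0=2^{\Psi_*+2}$, and run $\lceil\Psi(\K_0)\rceil$ blocks, of total duration $T_1$. By \eqref{eq:drift}, the final set has potential at most $\Psi_*$, and hence diameter at most $R_0/4$.

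Divide all thresholds by $R_0$. The resulting protocol has finitely many outcomes, each a sequence of leaves known to all agents. An outcome specifies closed intervals $I_t$ at the testing times. For $\beta\ge0$, let
\[
\mathcal P_\beta=\{x\in\mathbb B:\ \phi_t(x)\in I_t+[-\beta,\beta]\text{ at all testing times}\}.
\]
We have shown that either $\mathcal P_0$ is empty or $\diam F^{T_1}\mathcal P_0\le1/4$. The compact sets $\mathcal P_\beta$ decrease to $\mathcal P_0$ as $\beta\downarrow0$. So there is one $\beta>0$ such that, for every outcome, either $\mathcal P_\beta$ is empty or $\diam F^{T_1}\mathcal P_\beta\le1/2$.

Let $\hat\theta$ be a fixed point of the set $F^{T_1}\mathcal P_\beta$, or zero if this set is empty. If $|\theta(0)|\le1$ and the tests have tolerance $\beta$, then $\theta(0)\in\mathcal P_\beta$ by Lemma \ref{lem:plan}. Hence $|\theta(T_1)-\hat\theta|\le1/2$, and we have a halving protocol. \pe

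\end{document}
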